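# Adaptive Economic Model Predictive Control: Setpoint Drift under Small Disturbances for Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds for adaptive economic model predictive control (MPC) with least-mean squares (LMS) adaptation refer to a steady-state of the *estimated* model. We ask where the plant is actually operated when small disturbances never stop. We answer this for stable Hammerstein systems with one uncertain channel, constant parameters, a cost that is linear in the state, a strongly convex steady-state cost, inactive constraints, and a rank condition on the regressor.

(i) Unless the economic optimum is a critical point of the regressor norm, every sufficiently small disturbance that keeps fluctuating in proportion to its amplitude causes an average loss bounded below independently of that amplitude. This holds even if the initial estimate is exact.

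(ii) Within an explicit regular set, the estimate follows a curve that is the same for all small disturbances. In the basin of a nondegenerate local minimizer of the regressor norm, the input converges to that minimizer whenever the disturbance has infinite quadratic variation. These minimizers depend on neither the cost nor the true parameters.

(iii) For small martingale-difference disturbances whose standard deviation is comparable to their amplitude, a normalized update that reaches the MPC one sample late reduces the expected average loss to the order of the variance. This requires either a single input and a regressor norm without critical points, or a probing term proportional to the prediction error.

## I. Introduction

Adaptive economic MPC updates a model online and minimizes the operating cost that this model predicts. Degner, Soloperto, Zeilinger, Lygeros, and Köhler [1] combine LMS adaptation with a setpoint that is optimized online. For constant parameters, they prove that the average cost exceeds the estimated cost of this setpoint by at most a multiple of the disturbance amplitude.

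The setpoint moves with the estimate, and under persistent disturbances the estimate never stops moving. Where does the setpoint go? One might expect a loop that starts with the exact model to stay near the optimum, or at worst to wander in a way that depends on the disturbance. For the systems studied here, it drifts in a fixed direction, towards the steady-state whose cost is least sensitive to the parameters. In the example of Section V, this steady-state is a shutdown of the plant.

### Related Work

*Adaptive MPC* with LMS estimation has guarantees for stabilization [3], for economic costs [1], [2], and for output tracking with online setpoints [4]. These results use only that the prediction error is small. They do not determine how the estimate moves among the models that predict correctly.

*Incomplete learning*, in which certainty-equivalent control settles at a wrong model that its own data confirm, is classical [5]–[7]. The geometry of such limits for gradient updates is studied in [8]. *Parameter drift* and bursting under small disturbances are also well known [9]–[12]. Those analyses construct harmful signals or treat particular feedback loops. Here, one direction of drift is shared by all small disturbances.

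*Implicit bias* results are mathematically closest. Stochastic gradient descent with independent label noise drifts along its zero-loss manifold towards flat minima [13]–[15]. We borrow from [14] and [16] the idea of projecting onto the manifold along the fast motion. The results in [14], [15] are limits in distribution on finite rescaled time intervals. Our drift results hold for individual disturbance sequences, at a fixed gain, and over infinite time. Moreover, the data depend on the estimate, so the noise-free update is in general not a gradient descent.

### Contribution

Under Assumptions 1 and 2 below, we prove the following.

- We characterize when small disturbances cause a loss that does not vanish with their amplitude (Theorem 1). The lower bound holds for every initial estimate and accounts for the projection step.
- We derive the differential equation of the drift. In the basin of a nondegenerate local minimizer of the regressor norm, we prove convergence to it with two-sided rates (Proposition 1 and Theorem 2).
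- For martingale-difference disturbances, we give two delayed designs that remove this loss from every initial estimate (Theorem 3). One of them adds no probing, but needs a single input and a regressor norm without critical points.

*Outline.* Section II states the problem and Section III the controllers. Section IV contains the results, Section V an explicit example, and Section VI the conclusion. The proofs of the general results are in the appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, the Jacobian is $D$, and $\mathrm{Proj}_\Theta$ is the Euclidean projection onto $\Theta$. Positive constants $c,C$ may change from line to line. They depend on the problem data and design parameters, but never on time, the disturbance, or its amplitude. The same applies to $O(\cdot)$. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Problem Setup and Preliminaries

We first specify the plants (Section II-A) and then the quantities that describe the drift (Section II-B).

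### A. Problem Setup

Consider the system and cost
$$
x_{k+1}=f(x_k,u_k,\theta)+w_k,\qquad f(x,u,\theta)=Ax+f_1(u)+b\,g(u)^\top\theta,\qquad \ell(x,u)=q^\top x+\ell_1(u). \tag{1}
$$
Here $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb U\subset\mathbb R^{n_u}$, and $\theta\in\Theta\subset\mathbb R^{n_\theta}$ is unknown. The disturbance lies in a compact set containing the origin.

**Assumption 1 (System class).** The matrix $A$ is Schur stable and $f_1,g,\ell_1$ are smooth. The sets $\mathbb U$ and $\Theta$ are compact and convex, and $\theta\in\operatorname{int}\Theta$. The vector $p:=(I-A^\top)^{-1}q$ satisfies $p^\top b\neq0$.

After scaling the cost and moving a scalar factor between $b$ and $g$, we have $\|b\|=1$ and $p^\top b=1$. The steady-state cost of an input $u$ under a parameter $\vartheta$ is then
$$
L(u,\vartheta)=\ell_1(u)+p^\top f_1(u)+g(u)^\top\vartheta ,
$$
and
$$
\ell(x,u)+p^\top\big(f(x,u,\vartheta)-x\big)=L(u,\vartheta). \tag{2}
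$$

**Assumption 2 (Regularity).** For all $(u,\vartheta)\in\mathbb U\times\Theta$, we have $\nabla_u^2L(u,\vartheta)\succ0$, and $[\,g(u)\;\;Dg(u)\,]$ has rank $n_u+1$. The minimizer $\pi(\vartheta)$ of $L(\cdot,\vartheta)$ over $\mathbb U$ lies in $\operatorname{int}\mathbb U$.

The rank condition says that the value and the slope of the steady-state cost are independently uncertain. An unknown offset together with unknown input gains is the simplest case.

Let $u^\star:=\pi(\theta)$. We measure the loss by
$$
R_T:=\sum_{k=0}^{T-1}\big[L(u_k,\theta)-L(u^\star,\theta)\big]\asymp\sum_{k=0}^{T-1}\|u_k-u^\star\|^2. \tag{3}
$$
By (2), $R_T$ equals, up to a bounded term, the extra closed-loop cost over holding $u^\star$ under the same disturbance.

The estimator sees the scalar disturbance $\omega_k:=b^\top w_k$. We assume $|\omega_k|\le\hat w$ with $0<\hat w\le1$, and define its quadratic variation by
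$$
Q_T:=\sum_{k=0}^{T-1}(\omega_k-\omega_{k-1})^2,\qquad\omega_{-1}:=0 .
$$

### B. Self-Confirming Estimates

The function that governs the drift is
$$
V(u):=\tfrac12\|g(u)\|^2=\tfrac12\|\nabla_\vartheta L(u,\vartheta)\|^2 .
$$
For $\vartheta\in\Theta$, write $\tilde\vartheta=\theta-\vartheta$, $J=Dg(\pi(\vartheta))$, and $H=\nabla_u^2L(\pi(\vartheta),\vartheta)$. Define the following functions of $\vartheta$:
$$
\begin{aligned}
X&=g(\pi(\vartheta)), & M&=JH^{-1}J^\top, & \xi&=\nabla V(\pi(\vartheta))=J^\top X,\\
F&=X^\top\tilde\vartheta, & \alpha&=\|X\|^2+\tilde\vartheta^\top MX, & d&=\|\pi(\vartheta)-u^\star\|.
\end{aligned}
$$
Let $n$ be the component of $MX$ orthogonal to $X$. The number $F(\vartheta)$ is the noise-free prediction error of the model $\vartheta$ at its own optimal input. We call $\vartheta$ *self-confirming* if $F(\vartheta)=0$.

By the implicit function theorem, $\pi$ is smooth near $\Theta$, and
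$$
D\pi=-H^{-1}J^\top,\qquad DX=-M,\qquad\nabla F=-X-M\tilde\vartheta,\qquad\nabla F^\top X=-\alpha. \tag{4}
$$
Moreover, $J^\top\tilde\vartheta=\nabla_uL(\pi(\vartheta),\theta)$ and $MX=JH^{-1}\xi$. Assumption 2 and compactness therefore give
$$
\|M\tilde\vartheta\|\asymp\|J^\top\tilde\vartheta\|\asymp d,\qquad\|n\|\asymp\|MX\|\asymp\|\xi\|. \tag{5}
$$

## III. MPC Designs

Section III-A specializes the scheme of [1] to (1). Section III-B introduces the delayed designs.

### A. MPC with LMS Adaptation

Let the state constraint set $\mathbb X$ be a sublevel set of a quadratic Lyapunov function for $A$, large enough to be robustly invariant for all inputs in $\mathbb U$. We use $\mathbb X$ itself as the tube, with no auxiliary feedback. As terminal cost we take the linear part of the one constructed in [1]. By (2), it satisfies the required decrease condition with equality, so Assumptions 1–5 of [1] hold.

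Given a model parameter $\vartheta_k\in\Theta$, a nominal parameter $\bar\theta\in\Theta$, and $\beta\ge0$, the problem in [1] becomes
$$
\begin{aligned}
\min\;\;&\sum_{j=0}^{N-1}\ell(\hat x_j,v_j)+p^\top(\hat x_N-\hat x^{\rm s})+\beta\,\ell(\hat x^{\rm s},v^{\rm s})\\
\text{s.t.}\;\;&\hat x_0=x_k,\quad\hat x_{j+1}=f(\hat x_j,v_j,\vartheta_k),\quad\hat x^{\rm s}=f(\hat x^{\rm s},v^{\rm s},\vartheta_k),\\
&\bar x_0\in\mathbb X,\quad\bar x_{j+1}=f(\bar x_j,v_j,\bar\theta),\quad\bar x_N=f(\bar x_N,v^{\rm s},\bar\theta),\\
&v_j,v^{\rm s}\in\mathbb U,\quad\ell(\hat x^{\rm s},v^{\rm s})\le\lambda_k .
\end{aligned} \tag{6}
$$
Here $\lambda_0=\infty$ and $\lambda_k=L(v^{\rm s*}_{k-1},\vartheta_k)$. The first optimal input is applied.

**Lemma 1 (Control law).** Let Assumptions 1 and 2 hold, let $N>n_x$ and $x_0\in\mathbb X$, and let $\mathbb X$ be sufficiently large. Then (6) is always feasible, and $u_k=\pi(\vartheta_k)$ for every $\beta\ge0$.

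*Proof.* See Appendix B.

We work under the conditions of Lemma 1 throughout. The scheme of [1] uses $\vartheta_k=\hat\theta_k$, where $\hat\theta_0\in\Theta$ and
$$
\hat\theta_{k+1}=\mathrm{Proj}_\Theta\big(\hat\theta_k+\mu\,e_k\,g(u_k)\big),\qquad 0<\mu\le1/\max_{\mathbb U}\|g\|^2, \tag{7}
$$
with the measured prediction error
$$
e_k=b^\top\big(x_{k+1}-f(x_k,u_k,\hat\theta_k)\big)=g(u_k)^\top(\theta-\hat\theta_k)+\omega_k . \tag{8}
$$

### B. MPC with Delayed Adaptation

Under (7), the sample $\omega_k$ enters both the next estimation error and the next regressor. The following designs keep it out of the regressor for one step.

Let $\Theta_0\subseteq\Theta$ be compact and convex with $\theta\in\operatorname{int}\Theta_0$. With $e_k$ from (8), set $\vartheta_0=\vartheta_1=\hat\theta_0\in\Theta_0$ and
$$
\hat\theta_{k+1}=\mathrm{Proj}_{\Theta_0}\Big(\hat\theta_k+e_k\frac{g(u_k)}{\|g(u_k)\|^2}\Big). \tag{9}
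$$
Problem (6) is solved with one of the following parameters.

- **Design D (delay):** $\vartheta_{k+2}=\hat\theta_{k+1}$.
- **Design P (delay and probing):** $\vartheta_{k+2}=\hat\theta_k+\gamma e_k\iota_k$, where $\iota_k$ cycles through the standard basis of $\mathbb R^{n_\theta}$.

For Design P, we take $\Theta_0\subset\operatorname{int}\Theta$ and fix $\gamma>0$ so small that $\vartheta_k\in\Theta$. This is possible because $e_k$ is uniformly bounded. Neither design needs the value of $\hat w$ or the disturbance variance.

## IV. Theoretical Analysis

We show that LMS adaptation loses performance (Section IV-A) and identify where it takes the plant (Section IV-B). We then analyze the delayed designs (Section IV-C) and discuss the results (Section IV-D).

### A. Average Performance

The first result also covers normalized gains and small changes of the control law. We allow gains $\mu_k\in[\mu,\|X(\hat\theta_k)\|^{-2}]$ in (7) and arbitrary inputs $u_k\in\mathbb U$, and write $\varepsilon_k:=\|u_k-\pi(\hat\theta_k)\|$. The scheme of [1] has $\mu_k=\mu$ and $\varepsilon_k=0$.

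**Theorem 1 (Nonvanishing loss).** Let Assumptions 1 and 2 hold and let $\nabla V(u^\star)\ne0$. For all sufficiently small $\hat w$, all $\hat\theta_0\in\Theta$, all disturbances with $|\omega_k|\le\hat w$, and all $T$,
$$
Q_T\le C+C\sum_{k=0}^{T-1}\Big[\hat w^2\big(\|u_k-u^\star\|+\hat w\big)+\varepsilon_k(\varepsilon_k+\hat w)\Big]. \tag{10}
$$
In particular, define $\varrho,\eta\ge0$ by
$$
\varrho:=\liminf_{T\to\infty}\frac{Q_T}{\hat w^2T},\qquad\eta^2:=\limsup_{T\to\infty}\frac{1}{\hat w^2T}\sum_{k<T}\varepsilon_k^2 .
$$
If $\hat w+\eta\le c\varrho$, then
$$
\liminf_{T\to\infty}R_T/T\ge c\varrho^2. \tag{11}
$$
If instead $\nabla V(u^\star)=0$, $\hat\theta_0=\theta$, $\varepsilon_k\equiv0$, and $\hat w$ is sufficiently small, then $u_k=u^\star$ for all $k$.

*Proof.* See Appendix A-2.

Independent noise that is uniform on $[-\hat w,\hat w]$ has $\varrho=2/3$ almost surely. The signal $\hat w\sin(\Omega k)$ with $0<\Omega<\pi$ has $\varrho=1-\cos\Omega$. In both cases, the bound (11) does not shrink with $\hat w$. Additional feedback or dither that is small relative to $\hat w$ cannot remove the loss.

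### B. Limit of the Setpoint

Where $\alpha>0$, define
$$
Y:=\frac12\Big(I+\frac{X\nabla F^\top}{\alpha}\Big)MX=\frac12\Big(n-\frac{\tilde\vartheta^\top Mn}{\alpha}X\Big). \tag{12}
$$
The two forms agree by (4), since the matrix in parentheses annihilates $X$. The set
$$
\mathcal M:=\{\vartheta\in\operatorname{int}\Theta:\ F(\vartheta)=0,\ 0<\mu\alpha(\vartheta)<2\}
$$
is a smooth hypersurface that contains $\theta$. Since $\nabla F^\top Y=0$, the equation
$$
\frac{dz}{d\tau}=Y(z) \tag{13}
$$
defines a local flow on $\mathcal M$. The field $Y$ does not involve $\mu$, $\beta$, $N$, or the disturbance.

Let $u^\dagger$ be a *nondegenerate minimizer* of $V$, meaning $\nabla V(u^\dagger)=0$ and $\nabla^2V(u^\dagger)\succ0$. Its *basin* consists of the points of $\mathcal M$ whose solution of (13) stays in $\mathcal M$ and converges to some $z^\dagger\in\mathcal M$ with $\pi(z^\dagger)=u^\dagger$.

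**Proposition 1 (Drift equation).** Let Assumptions 1 and 2 hold.

(a) Where $\alpha>0$, we have $Y=0$ if and only if $\xi=0$.

(b) There is $c_0>0$ such that $d\|\xi\|\le c_0$ implies
$$
\alpha\ge\|X\|^2/2,\qquad\nabla(V\circ\pi)^\top Y\le-\|n\|^2/4 .
$$
If $n_u=1$, then $\nabla(V\circ\pi)^\top Y=-\|n\|^2\|X\|^2/(2\alpha)$ wherever $\alpha>0$.

(c) The basin of a nondegenerate minimizer $u^\dagger$ contains a neighborhood in $\mathcal M$ of $\mathcal M\cap\pi^{-1}(u^\dagger)$.

(d) Let $n_u=1$ and let all critical points of $V$ be nondegenerate. Every nonconstant solution that stays in a compact subset of $\mathcal M$ lies in the basin of the first minimizer of $V$ downhill from $\pi(z(0))$.

*Proof.* See Appendix A-1.

The closed loop follows (13) when time is measured by the energy of the prediction error,
$$
\tau_k:=\mu^2\sum_{j<k}e_j^2 .
$$

**Theorem 2 (Limit setpoint).** Let Assumptions 1 and 2 hold. Consider the scheme (6)–(8) with $\vartheta_k=\hat\theta_k$ and $\hat\theta_0\in\mathcal M$, for instance $\hat\theta_0=\theta$. Let $z$ solve (13) with $z(0)=\hat\theta_0$. Each of the following statements holds for all sufficiently small $\hat w$ and every disturbance with $|\omega_k|\le\hat w$. The constants and the threshold on $\hat w$ may depend on $\hat\theta_0$ and $\bar\tau$.

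(i) If $z$ exists in $\mathcal M$ on $[0,\bar\tau]$, then for all $k$ with $\tau_k\le\bar\tau$,
$$
\|\hat\theta_k-z(\tau_k)\|\le C\hat w,\qquad\tau_k\asymp Q_k .
$$

(ii) If $\hat\theta_0$ lies in the basin of a nondegenerate minimizer $u^\dagger$, then for all $k$,
$$
c\,e^{-CQ_k}\|u_0-u^\dagger\|\le\|u_k-u^\dagger\|\le Ce^{-cQ_k}. \tag{14}
$$
Hence, for $u_0\ne u^\dagger$, we have $u_k\to u^\dagger$ if and only if $Q_k\to\infty$. In that case,
$$
\lim_{T\to\infty}R_T/T=L(u^\dagger,\theta)-L(u^\star,\theta).
$$

*Proof.* See Appendix A-3.

Thus the disturbance determines how fast the estimate travels, while the curve and its endpoint are fixed in advance.

### C. Performance with Delayed Adaptation

Let the disturbance now be random, and let $\mathcal F_k$ be generated by $w_0,\dots,w_{k-1}$.

**Assumption 3 (Martingale-difference disturbance).** For some $\sigma>0$ and all $k$, we have $\mathbb E[\omega_k\mid\mathcal F_k]=0$ and $\mathbb E[\omega_k^2\mid\mathcal F_k]\ge\sigma^2$.

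**Theorem 3 (Performance with delay).** Let Assumptions 1–3 hold. Consider either Design P, or Design D with $n_u=1$ and $\nabla V\ne0$ on $\pi(\Theta_0)$. For all sufficiently small $\hat w$, all $\hat\theta_0\in\Theta_0$, and all $T$,
$$
\mathbb E[R_T]\le\frac{C}{\sigma^2}\big(1+\hat w^4T\big). \tag{15}
$$

*Proof.* See Appendix A-4.

For independent uniform noise, the long-run expected average loss is $O(\hat w^2)$. Without the delay, the normalized update is subject to the amplitude-independent lower bound (11) whenever $\nabla V(u^\star)\ne0$.

### D. Discussion

*Performance bounds.* Theorems 1 and 2 are consistent with [1, Theorem 1]. Along the drift, the estimated optimal cost stays within $O(\hat w)$ of the true cost of the applied input, so the benchmark in [1] deteriorates together with the plant. Theorem 1 shows that this benchmark cannot be replaced by the true optimum, even for $\hat\theta_0=\theta$.

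*Parameter coordinates.* A linear change of parameter coordinates replaces $g$ by $Sg$. This is equivalent to using a matrix gain as in [4]. It leaves the plant and the cost unchanged, but it changes $V$.

In fact, any $u^\circ\in\operatorname{int}\mathbb U$ can be made a nondegenerate minimizer. Let $S$ map $g(u^\circ)$ to $\epsilon$ times the first basis vector, map the columns of $Dg(u^\circ)$ to the next $n_u$ basis vectors, and be independent of $\epsilon$ on a complement. Then $\nabla V(u^\circ)=0$ and $\nabla^2V(u^\circ)=I+O(\epsilon)$. For a model written in deviation variables, $g(u)=(1,u-u^\circ)$, the minimizer is the expansion point $u^\circ$.

*Implicit bias.* Where $\pi(\vartheta)=u^\star$, we have $Y=n/2$. This is the projected descent direction for the squared regressor norm that is familiar from label noise [13], [14]. The second term of (12) arises because the estimate selects the data.

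*Dead zones.* An update that ignores errors with $|e_k|\le\hat w$ makes every self-confirming estimate a fixed point. It preserves an exact initial model, but it also preserves a wrong self-confirming one. Theorem 3 applies to wrong initial models as well.

*Scope.* We do not treat state-dependent regressors or active state and input constraints. Theorem 2 makes no claim once the solution of (13) leaves $\mathcal M$, although Theorem 1 still applies. The reactor simulated in [1] is outside our class: its regressor has full column rank, so a single steady-state identifies both parameters.

## V. Example

Consider a process with yield $x$, feed $u$, and efficiency $a_k$:
$$
x_{k+1}=a_ku_k+w_k,\qquad\ell(x,u)=-x+u^2/2 .
$$
The model $x_{k+1}=[\theta]_1+[\theta]_2u_k$ has an unknown offset and gain. Take $\Theta=[-3,3]\times[-2,2]$, $\mathbb U=[-3,3]$, $0<\mu\le1/10$, and $\hat\theta_0=(0,1)$.

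Here $\pi(\vartheta)=[\vartheta]_2$ and $V(u)=(1+u^2)/2$, so $u^\dagger=0$. For $N\ge2$, the first input does not affect $\hat x_N$, so the control law is the same for every terminal cost. The next result needs no asymptotic smallness and also covers time-varying parameters.

**Proposition 2 (Shutdown).** Let $a_k\in[1/2,1]$ and $|w_k|\le1/4$. Under the scheme of [1], $u_k\to0$ in each of the following cases:

(i) $a_k\equiv1$ and $\sum_k(w_{k+1}-w_k)^2=\infty$;

(ii) $w_k\equiv0$ and $\sum_k(a_{k+1}-a_k)^2=\infty$.

*Proof.* Write $\hat\theta_k=(o_k,u_k)$ and $s_k=\mu[w_k+(a_k-u_k)u_k-o_k]$. While the projection is inactive,
$$
o_{k+1}=o_k+s_k,\qquad u_{k+1}=u_k(1+s_k).
$$
Suppose that $o_k\in[-2.2,0.5]$ and $0<u_k\le e^{o_k}<1.65$, which holds for $k=0$. Then $w_k+(a_k-u_k)u_k\in[-2.2,0.5]$. Hence $|s_k|\le0.27$, the same bounds hold at time $k+1$, and the projection is never active.

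Since $s-s^2\le\log(1+s)\le s-s^2/3$ for $|s|\le1/2$, we obtain
$$
e^{o_k-\tau_k}\le u_k\le e^{o_k-\tau_k/3},\qquad\tau_k=\sum_{j<k}s_j^2 .
$$
If $\tau_k\to\infty$, then $u_k\to0$. Otherwise $u_k$ is bounded away from zero, and $s_k$, $o_k$, $u_k$ have square-summable increments. The same then holds for $w_k+a_ku_k=s_k/\mu+o_k+u_k^2$. This contradicts the hypothesis in both cases. ∎

In case (i), the controller starts with the exact model and loses the entire optimal profit of $1/2$ per step. In case (ii), any nonconstant periodic variation of the efficiency, however slow and small, shuts the plant down. The proof tracks $\log u-o$, which continuous-time adaptation would conserve. A similar decay of conserved quantities is known for stochastic gradient descent [17].

## VI. Conclusion

For the Hammerstein systems considered, LMS adaptation gives economic MPC a second objective, the norm of the regressor. Small persistent fluctuations cause a loss that does not vanish with their amplitude, unless the economic optimum is a critical point of this norm. Within the basin of a nondegenerate minimizer, they drive the input exactly to that minimizer. For martingale-difference disturbances, the delayed designs remove the loss under the conditions of Theorem 3. State-dependent regressors remain open.

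## Appendix

Appendix A proves the main results and Appendix B the auxiliary lemmas. A subscript $k$ on a function of $\vartheta$ means evaluation at $\hat\theta_k$, and $\tilde\theta_k=\theta-\hat\theta_k$. The vector $r_k$ is the unprojected update minus $\hat\theta_{k+1}$.

### A. Proofs of the Main Results

#### 1) Proof of Proposition 1

The component of $2Y$ orthogonal to $X$ is $n$, and $n=0$ gives $Y=0$. Thus (a) follows from (5).

For (b), use $\nabla(V\circ\pi)=-MX$ and (12):
$$
2\nabla(V\circ\pi)^\top Y=-\|n\|^2+(X^\top MX)(\tilde\vartheta^\top Mn)/\alpha .
$$
By (5), $X^\top MX=\xi^\top H^{-1}\xi\le C\|n\|^2$. Both $|\tilde\vartheta^\top Mn|$ and $|\alpha-\|X\|^2|$ are at most $Cd\|\xi\|$. This proves the first claim. If $n_u=1$, then $M$ is symmetric of rank one, so
$$
(X^\top MX)(\tilde\vartheta^\top Mn)=(\tilde\vartheta^\top MX)(X^\top Mn)=(\alpha-\|X\|^2)\|n\|^2 .
$$
This proves the second claim.

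For (c), let $U=V\circ\pi-V(u^\dagger)$. Near a point of $\mathcal M\cap\pi^{-1}(u^\dagger)$, nondegeneracy, (5), and (b) give
$$
U\asymp\|\pi-u^\dagger\|^2\asymp\|\xi\|^2,\qquad\nabla U^\top Y\le-cU,\qquad\|\nabla U\|+\|Y\|\le C\sqrt U. \tag{16}
$$
While a solution stays in this neighborhood, $U$ decays exponentially and the length of the path is at most $C\sqrt{U(z(0))}$. Solutions that start close enough therefore stay and converge.

For (d), uniqueness of solutions and (a) show that $\xi$ never vanishes along the solution. By (b), $u=\pi(z)$ satisfies $\xi\dot u\le-c\xi^2$. Hence $u$ moves monotonically downhill, and $|\dot u|\ge c|\xi|\ge c\|\dot z\|$. The solution has finite length and converges to a rest point. Its input tends to the first critical point downhill, which is a minimizer by nondegeneracy. ∎

#### 2) Proof of Theorem 1

We first bound large prediction errors and projection steps in terms of the loss. We then construct a bounded function that grows near the optimum, and finally relate prediction errors to the disturbance.

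Let $s_k=\mu_ke_k$ and define
$$
h_k=\max\{|F_k|-\hat w,0\},\qquad B_k=\hat w^2(d_k+\hat w)+\varepsilon_k(\varepsilon_k+\hat w).
$$
These quantities are uniformly bounded. Since $g(u_k)=X_k+O(\varepsilon_k)$,
$$
\begin{aligned}
e_k&=F_k+\omega_k+O(\varepsilon_k), & |s_k|+|F_k|&\le C(h_k+\hat w+\varepsilon_k),\\
\hat\theta_{k+1}&=\hat\theta_k+s_kX_k-r_k+O(|s_k|\varepsilon_k), & \|\hat\theta_{k+1}-\hat\theta_k\|&\le C|s_k|.
\end{aligned} \tag{17}
$$

*Large errors and projections.* Let $Z=X/\|X\|^2$ and
$$
W(\vartheta):=\min_{|t|\le\hat w}\|\theta-\vartheta-tZ(\vartheta)\|^2 .
$$
Write $\tilde\theta_k=\zeta_k+F_kZ_k$ with $\zeta_k\perp X_k$. Then $W_k=\|\zeta_k\|^2+h_k^2/\|X_k\|^2$.

With $\bar\mu_k=\mu_k\|X_k\|^2\in[c,1]$, we have $\tilde\theta_k-s_kX_k=\zeta_k+F'_kZ_k$, where
$$
F_k'=(1-\bar\mu_k)F_k-\bar\mu_k\omega_k+O(\varepsilon_k).
$$
Let $t_k$ be the point of $[-\hat w,\hat w]$ nearest to $F_k'$. Then $|F_k'-t_k|\le(1-\bar\mu_k)h_k+C\varepsilon_k$. Hence $\theta^\circ:=\theta-t_kZ_k$ satisfies
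$$
\|\theta^\circ-\hat\theta_k-s_kX_k\|^2\le W_k-ch_k^2+C\varepsilon_k^2 .
$$
For small $\hat w$, a ball of fixed radius around $\theta^\circ$ lies in $\Theta$. Lemma 2 and (17) give
$$
\|\theta^\circ-\hat\theta_{k+1}\|^2\le W_k-c(h_k^2+\|r_k\|)+C\varepsilon_k(\varepsilon_k+|s_k|). \tag{18}
$$

It remains to replace $Z_k$ by $Z_{k+1}$. By (4) and (5),
$$
\tilde\vartheta^\top DZ=-\frac{\tilde\vartheta^\top M}{\|X\|^2}+\frac{2F\,X^\top M}{\|X\|^4}=O(d+|F|).
$$
Also, $\theta^\circ-\hat\theta_{k+1}=\tilde\theta_k+O(\hat w+|s_k|)$. Therefore
$$
\begin{aligned}
W_{k+1}&\le\|\theta^\circ-\hat\theta_{k+1}-t_k(Z_{k+1}-Z_k)\|^2\\
&\le\|\theta^\circ-\hat\theta_{k+1}\|^2+C\hat w|s_k|\,(d_k+|F_k|+|s_k|+\hat w).
\end{aligned}
$$
Insert (17) and (18). For small $\hat w$, Young's inequality absorbs the positive terms containing $h_k$ and yields $W_{k+1}-W_k\le-c(h_k^2+\|r_k\|)+CB_k$. Thus
$$
\sum_{k<T}(h_k^2+\|r_k\|)\le C+C\sum_{k<T}B_k. \tag{19}
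$$

*A function that grows near the optimum.* We use a perturbed test function in the spirit of [18]. Let $\chi$ be a smooth cutoff that equals one near $u^\star$. Choose its support so small that $d\|\xi\|\le c_0$ and $\|\xi\|\ge c$ whenever $\pi(\vartheta)$ lies in it. This is where we use $\nabla V(u^\star)\ne0$.

Set $\psi=-(\chi V)\circ\pi$. On its support, $\alpha$ is bounded below. Expressions containing derivatives of $\psi$ are taken to be zero elsewhere. Proposition 1(b) gives $\nabla\psi^\top Y\ge c$ for small $d$. Hence
$$
\nabla\psi^\top Y\ge c-Cd\qquad\text{on }\Theta. \tag{20}
$$

Let $\partial$ denote differentiation along $X$, and define the smooth functions
$$
\psi_1=\partial\psi/\alpha,\qquad\psi_2=\partial\psi_1/\alpha,\qquad\Psi=\psi+F\psi_1+\tfrac12F^2\psi_2 .
$$
Since $\partial F=-\alpha$, we get $\partial\Psi=\tfrac12F^2\partial\psi_2$, and so $\partial^2\Psi=O(|F|)$. Furthermore, $\nabla\Psi=\nabla\psi+\psi_1\nabla F+O(|F|)$. By (4) and (12),
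$$
X^\top\nabla^2\Psi\,X=\partial^2\Psi+\nabla\Psi^\top MX=2\nabla\psi^\top Y+O(|F|).
$$
Taylor's formula, (17), and (20) now give
$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&\ge s_k^2(c-Cd_k)-C\big(|s_k|^3+|F_k|^3+\|r_k\|+|s_k|\varepsilon_k\big)\\
&\ge cs_k^2-C(h_k^2+\|r_k\|+B_k).
\end{aligned}
$$
The function $\Psi$ is bounded on $\Theta$. Summing and using (19) gives $\sum_{k<T}e_k^2\le C+C\sum_{k<T}B_k$.

*Relation to the disturbance.* By (17),
$$
|\omega_{k+1}-\omega_k|\le C(|e_k|+|e_{k+1}|+\varepsilon_k+\varepsilon_{k+1}).
$$
Together with $d_k\le\|u_k-u^\star\|+\varepsilon_k$, this proves (10). Divide (10) by $\hat w^2T$, and use (3) and the Cauchy–Schwarz inequality:
$$
\varrho\le C\Big(\sqrt{\liminf_{T\to\infty} R_T/T}+\hat w+\eta+\eta^2\Big).
$$
Since $\varrho\le4$, this implies (11).

Finally, let $\nabla V(u^\star)=0$. Then $\nabla_uL(u^\star,\theta+tg(u^\star))=0$ for all $t$, so $\pi=u^\star$ on the part of this line in $\Theta$. By induction, $\hat\theta_k$ stays on the line, with $F_{k+1}=(1-\bar\mu_k)F_k-\bar\mu_k\omega_k$ and $|F_k|\le\hat w$. For small $\hat w$, the projection is therefore never active. ∎

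#### 3) Proof of Theorem 2

We derive a one-step formula whose error is proportional to $\|\xi\|$. This proportionality gives exact convergence in (ii). Write $s_k=\mu e_k$.

*Coordinates.* Fix a compact set $K\subset\mathcal M$ and $\rho<1$ with $|1-\mu\alpha|<\rho$ on $K$. Let $\varphi_t$ be the flow of $X$. Since $\nabla F^\top X=-\alpha<0$ on $K$, there is a neighborhood $\mathcal N\subset\operatorname{int}\Theta$ of $K$ in which each point has a unique local representation
$$
\vartheta=\varphi_t(P(\vartheta)),\qquad P(\vartheta)\in\mathcal M,\qquad|t|\le C|F(\vartheta)| .
$$
The map $P$ is smooth. On $\mathcal M$, its derivative fixes tangent vectors and annihilates $X$. Thus $DP=I+X\nabla F^\top/\alpha$ and $Y=\frac12DP\,MX$ there.

*Prediction error.* Suppose that $\hat\theta_k\in\mathcal N$, $z_k:=P(\hat\theta_k)\in K$, and $|F_k|\le2\hat w/(1-\rho)$. Then $|s_k|\le C\hat w$, and both $\hat\theta_k$ and $\hat\theta_k+s_kX_k$ are within $C\hat w$ of $z_k$. For small $\hat w$, the projection is inactive and $\hat\theta_{k+1}\in\mathcal N$.

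The mean value theorem gives $F_{k+1}=F_k-\bar\alpha_ks_k$ with $\bar\alpha_k=\alpha(z_k)+O(\hat w)$. Hence $|1-\mu\bar\alpha_k|\le\rho$, and
$$
F_{k+1}=(1-\mu\bar\alpha_k)F_k-\mu\bar\alpha_k\omega_k,\qquad e_{k+1}=(1-\mu\bar\alpha_k)e_k+\omega_{k+1}-\omega_k .
$$
The first identity propagates the bound on $F_k$, starting from $F_0=0$. The second, with $e_0=\omega_0$, gives
$$
\mu^2Q_k/4\le\tau_k\le\mu^2Q_k/(1-\rho)^2 \tag{21}
$$
as long as the points $z_j$ remain in $K$.

*Drift.* Along $\varphi_t$, (4) gives
$$
\ddot\varphi_t=-MX,\qquad\dot\pi=-H^{-1}\xi,\qquad\dot\xi=-\nabla^2V\,H^{-1}\xi .
$$
The last equation is linear in $\xi$, and $MX=JH^{-1}\xi$. Thus, for $|t|\le C\hat w$, the values of $\pi$ and $MX$ at $\varphi_t(z_k)$ differ from those at $z_k$ by $O(\hat w\|\xi(z_k)\|)$. Taylor's formula for $\varphi_t$ gives
$$
\begin{aligned}
\hat\theta_{k+1}&=\varphi_{s_k}(\hat\theta_k)+\int_0^{s_k}(s_k-t)\,(MX)(\varphi_t(\hat\theta_k))\,dt\\
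&=\varphi_{s_k}(\hat\theta_k)+\tfrac12s_k^2(MX)(z_k)+O(\hat ws_k^2\|\xi(z_k)\|).
\end{aligned}
$$
Now $P(\varphi_{s_k}(\hat\theta_k))=z_k$, and $DP=DP(z_k)+O(\hat w)$ at all points involved. Therefore
$$
z_{k+1}=z_k+s_k^2\big[Y(z_k)+O(\hat w\|\xi(z_k)\|)\big],\qquad u_k=\pi(z_k)+O(\hat w\|\xi(z_k)\|). \tag{22}
$$

*Part (i).* Let $K$ be a compact neighborhood in $\mathcal M$ of $z([0,\bar\tau])$. Since $\tau_{k+1}-\tau_k=s_k^2\le C\hat w^2$, (22) implies
$$
\|z_{k+1}-z(\tau_{k+1})\|\le(1+Cs_k^2)\|z_k-z(\tau_k)\|+C\hat ws_k^2 .
$$
The discrete Gronwall inequality gives $\|z_k-z(\tau_k)\|\le C\hat w$ for $\tau_k\le\bar\tau$. For small $\hat w$, this keeps $z_k$ in $K$ and closes the induction. Together with (21), it proves (i).

*Part (ii).* Let $K$ be a compact neighborhood in $\mathcal M$ of the closure of the whole forward orbit. Choose a ball $\mathcal B$ of radius $\epsilon$ around $z^\dagger$ on which (16) holds and for which $\mathcal B\cap\mathcal M\subset K$. For $z_k\in\mathcal B$ and small $\hat w$, (16) and (22) give
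$$
U(z_{k+1})\le(1-cs_k^2)U(z_k),\qquad\|z_{k+1}-z_k\|\le C_1\Big(\sqrt{U(z_k)}-\sqrt{U(z_{k+1})}\Big),
$$
with a fixed constant $C_1$. Consequently, once
$$
z_k\in\mathcal B,\qquad\|z_k-z^\dagger\|+C_1\sqrt{U(z_k)}<\epsilon, \tag{23}
$$
the sequence never leaves $\mathcal B$.

Choose $\bar\tau>1$ such that $z(\tau)$ satisfies (23) with $\epsilon/2$ in place of $\epsilon$ for all $\tau\ge\bar\tau-1$. For small $\hat w$, part (i) applies up to the first $k$ with $\tau_k\ge\bar\tau-1$, if there is one, and (23) holds at that time. Hence $z_k\in K$ and $\|\pi(z_k)-u^\dagger\|\le Ce^{-c\tau_k}$ for all $k$.

On all of $K$, we have $\|\xi\|\le C\|\pi-u^\dagger\|$. Thus (22) also gives
$$
\|\pi(z_{k+1})-u^\dagger\|\ge(1-Cs_k^2)\|\pi(z_k)-u^\dagger\|,\qquad\|u_k-u^\dagger\|\asymp\|\pi(z_k)-u^\dagger\| .
$$
With (21), these bounds prove (14). The remaining claims follow from (14) and continuity of $L$. ∎

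#### 4) Proof of Theorem 3

We bound a component of the prediction error from above, and then show that it is large unless the input is nearly optimal.

Write $g_k=X(\vartheta_k)$ and $\nu_k=g_k/\|g_k\|$, and define
$$
\bar\omega_k=\frac{\omega_k}{\|g_k\|},\qquad\zeta_k=(I-\nu_k\nu_k^\top)\tilde\theta_k,\qquad y_k=\nu_{k+1}^\top\zeta_k,\qquad\varsigma_k=\nu_{k+1}^\top\nu_k .
$$
Because of the delay, $g_{k+1}$, $y_k$, and $\varsigma_k$ are $\mathcal F_k$-measurable. All these quantities, as well as $e_k$ and $r_k$, are uniformly bounded. Set $e_{-1}=e_{-2}=0$. In both designs,
$$
\|g_{k+1}-g_k\|\le C(|e_{k-1}|+|e_{k-2}|). \tag{24}
$$

*Upper bound.* Update (9) reads $\tilde\theta_{k+1}=\zeta_k-\bar\omega_k\nu_k+r_k$. By Lemma 2, for some $\delta>0$,
$$
\|\tilde\theta_{k+1}\|^2\le\|\zeta_k\|^2+\bar\omega_k^2-2\delta\|r_k\|. \tag{25}
$$
Since $\|\zeta_k\|^2=\|\tilde\theta_k\|^2-(e_k-\omega_k)^2/\|g_k\|^2$, summation gives
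$$
\sum_{k<T}e_k^2\le C(1+\hat w^2T). \tag{26}
$$

Next, insert (25) into the identity
$$
\|\zeta_{k+1}\|^2=\|\tilde\theta_{k+1}\|^2-(y_k+\nu_{k+1}^\top r_k-\bar\omega_k\varsigma_k)^2 .
$$
If $\hat w$ is so small that $|\bar\omega_k|\le\delta/2$, this gives
$$
\|\zeta_{k+1}\|^2\le\|\zeta_k\|^2-(y_k+\nu_{k+1}^\top r_k)^2-\delta\|r_k\|+\bar\omega_k^2(1-\varsigma_k^2)+2\bar\omega_k\varsigma_ky_k .
$$
The last term has zero expectation. This is the step that fails without the delay. Moreover, $1-\varsigma_k^2\le\|\nu_{k+1}-\nu_k\|^2$. Using (24), (26), and boundedness of $r_k$, we obtain
$$
\sum_{k<T}\mathbb E[y_k^2+\|r_k\|]\le C(1+\hat w^4T).
$$
Finally, $|e_{k+1}|\le C(|y_k|+\|r_k\|+\hat w)$ implies $e_{k+1}^4\le C(y_k^2+\|r_k\|+\hat w^4)$. Hence
$$
\sum_{k<T}\mathbb E\big[y_k^2+\|r_k\|+e_k^4\big]\le C(1+\hat w^4T). \tag{27}
$$

*Lower bound.* Let $l_k=g_k/\|g_k\|^2$ in Design D and $l_k=\gamma\iota_k$ in Design P. In both cases,
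$$
g_{k+2}=X_k-e_kM_kl_k+O(e_k^2+\|r_k\|),\qquad\zeta_{k+1}=\tilde\theta_k+O(|e_k|+|e_{k+1}|+\hat w).
$$
Set $m_k=\tilde\theta_k^\top M_kl_k$. Since $g_{k+1}\perp\zeta_{k+1}$, these expansions and (24) give
$$
\|g_{k+2}\|\,y_{k+1}=(g_{k+2}-g_{k+1})^\top\zeta_{k+1}=G_k-\omega_km_k+O\big(\|r_k\|+e_{k-1}^2+e_k^2+e_{k+1}^2+\hat w^2\big),
$$
where $G_k=(X_k-g_{k+1}-m_kg_k)^\top\tilde\theta_k$. Both $G_k$ and $m_k$ are $\mathcal F_k$-measurable. Assumption 3 therefore gives $\mathbb E[(G_k-\omega_km_k)^2]\ge\sigma^2\mathbb E[m_k^2]$. By (27),
$$
\sum_{k<T}\mathbb E[m_k^2]\le C(1+\hat w^4T)/\sigma^2. \tag{28}
$$

*Relation to the loss.* In Design D, $g_k=X_k+O(|e_{k-1}|)$. Moreover, $|\tilde\vartheta^\top MX|=|J^\top\tilde\vartheta|\,|\xi|/H\ge cd$ on $\Theta_0$, because $n_u=1$ and $\xi\neq0$. Hence $d_k^2\le C(m_k^2+e_{k-1}^2)$.

In Design P, $m_k/\gamma$ is one coordinate of $M_k\tilde\theta_k$. The map $\vartheta\mapsto M\tilde\vartheta$ is Lipschitz, and every coordinate occurs once in $n_\theta$ steps. By (5),
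$$
d_k^2\le C\sum_{j=k}^{k+n_\theta-1}(m_j^2+e_j^2).
$$

In both designs, $\|u_{k+2}-u^\star\|\le d_k+C|e_k|$. Combining (3), (26), (28), and $\sigma\le\hat w\le1$ proves (15). ∎

### B. Auxiliary Lemmas

*Proof of Lemma 1.* Holding the previous artificial input, or any admissible input at $k=0$, is feasible with the nominal state at the corresponding steady-state. By (2), the objective of (6) equals
$$
p^\top x_k+\sum_{j<N}L(v_j,\vartheta_k)-p^\top\hat x^{\rm s}+\beta L(v^{\rm s},\vartheta_k).
$$
Apart from $v_0\in\mathbb U$, the only restriction on $v_0$ is the nominal terminal condition
$$
A^N\bar x_0=(I-A)^{-1}f(0,v^{\rm s},\bar\theta)-\sum_{j<N}A^{N-1-j}f(0,v_j,\bar\theta).
$$
Since $N>n_x$, the matrices $A^{N-1}$ and $A^N$ have the same range. Solvability for $\bar x_0$ is therefore independent of $v_0$. The minimum-norm solution is bounded uniformly over all inputs, so it lies in $\mathbb X$ if $\mathbb X$ is large enough. Thus $v_0$ can be changed freely in any feasible solution, and its optimal value is $\pi(\vartheta_k)$. ∎

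**Lemma 2 (Projection).** Suppose a closed convex set contains the ball of radius $\delta$ around $\theta^\circ$. Let $y^+$ be the projection of $y$ onto this set, and let $r=y-y^+$. Then
$$
\|\theta^\circ-y^+\|^2\le\|\theta^\circ-y\|^2-2\delta\|r\| .
$$

*Proof.* For $r\ne0$, optimality of $y^+$ gives $r^\top(\theta^\circ+\delta r/\|r\|-y^+)\le0$. Insert this into $\|\theta^\circ-y\|^2=\|\theta^\circ-y^+\|^2-2r^\top(\theta^\circ-y^+)+\|r\|^2$. ∎
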